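# A necessary and sufficient joint normality condition for Turing's formulae of growing orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turing's formula of order $r$ estimates the total probability of the categories seen exactly $r$ times in an iid sample. Its known normality laws concern one fixed order or a fixed finite set of orders. For a fixed distribution $\{p_k\}$ with all $p_k>0$, and any set of orders depending on the sample size $n$, this paper gives a necessary and sufficient condition for the studentised errors to be jointly asymptotically normal, uniformly over rectangles. The law of Zhang and Huang is a special case. When $p_k\propto k^{-s}$ with $s>1$, the joint law holds for the orders $0,\dots,d$ if and only if $d=o\big(n^{1/(s+1)}(\ln n)^{-3s/(s+1)}\big)$. Simultaneous confidence intervals follow. One version selects the orders from the data and has at least the nominal asymptotic coverage under every such fixed distribution.

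**Keywords:** Turing's formula; joint asymptotic normality; growing dimension; simultaneous confidence intervals

**AMS Subject Classifications:** Primary: 62G20, 60F05; Secondary: 62G15, 60F10

## 1. Introduction

Let $\{p_k;k\ge1\}$ be a probability distribution with every $p_k>0$, and let $X_k$ be the count of category $k$ in an iid sample of size $n$. The distribution is held fixed throughout. Unindexed sums run over $k$. Limits are taken as $n\to\infty$, and all results also hold along subsequences. The letters $C,c$ denote positive absolute constants that may change from line to line. For $r\ge0$, put

$$N_r=\sum 1[X_k=r],\qquad \pi_r=\sum p_k1[X_k=r],\qquad T_r=\frac{(r+1)N_{r+1}}{n}.$$

The estimator $T_r$ of $\pi_r$, published by Good [1], is Turing's formula of order $r$. Its studentised error is

$$S_r=\frac{n(T_r-\pi_r)}{\sqrt{V_r}},\qquad V_r=(r+1)^2N_{r+1}+(r+1)(r+2)N_{r+2},$$

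with $S_r=0$ when $V_r=0$.

The order $r=0$ is the coverage problem. Esty [2] proved a normality law for it when the distribution changes with $n$. Zhang and Huang [3] gave a sufficient condition for $S_0\xrightarrow{D}N(0,1)$ under a fixed distribution, and Zhang and Zhang [4] found a necessary and sufficient normality condition. Zhang [5] obtained a sufficient condition for the joint normality of a fixed number of orders. Grabchak and Zhang [6] treated the relative error, and Chang and Grabchak [7] gave necessary and sufficient conditions for any one fixed order. These results are reviewed in [8]. Error bounds that do not rest on a limit law were given by McAllester and Schapire [9] and, simultaneously over orders, by Painsky [10].

In frequency smoothing, many of the formulae are used together, and more of them become usable as the sample grows. We therefore let $R_n\subset\{0,\dots,n-1\}$ be an arbitrary non-empty set of orders. Theorem 4.1 determines exactly when $(S_r)_{r\in R_n}$ obeys a joint normality law over rectangles. It assumes no regularity of $\{p_k\}$, and it has the following consequences.

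1. For a single order $r=r_n$, however fast it grows, a Lindeberg condition is necessary and sufficient.
2. Under a lower bound on the variances of the orders below $\ln n$, the joint law is equivalent to an explicit condition on the expected frequency counts.
3. For $p_k\propto k^{-s}$, the ranges of orders for the marginal law and for the joint law are found exactly, and they differ by a power of $\ln n$.
4. Simultaneous intervals over the orders with large observed counts $N_{r+1}+N_{r+2}$ are asymptotically valid for every fixed $\{p_k\}$.

Section 2 discusses the earlier laws and identifies the approximating Gaussian vector. Section 3 states the condition and the lemmas, Section 4 contains the main results, and Section 5 comments on their scope. The longer technical proofs are in Appendix A.

## 2. A note on the fixed-order normality laws

Write $\lambda_k=np_k$, $q_{kr}=e^{-\lambda_k}\lambda_k^r/r!$ and, for $r\ge1$, $\nu_r=\sum q_{kr}$. Then $\nu_r$ is the mean of $N_r$ for a Poisson sample size, and $\sum_r r\nu_r=n$. Let

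$$m_r=\nu_{r+1}+\nu_{r+2},\qquad \sigma_r^2=(r+1)^2\nu_{r+1}+(r+1)(r+2)\nu_{r+2}.$$

The condition of [3] makes $\sigma_0$ grow at least like a power of $n$. For a non-random normaliser, Zhang and Zhang [4] showed that the exact requirement is the case $r=0$ of

$$\frac{\sigma_r}{r+1}\to\infty\quad\text{and}\quad \sigma_r^{-2}\sum\lambda_k^2q_{kr}1[\lambda_k>\varepsilon\sigma_r]\to0\ \text{ for all }\varepsilon>0. \tag{2.1}$$

This condition governs the centre of the distribution of $S_r$. When the number of orders grows, the joint law also depends on the tails of each $S_r$.

General Gaussian approximations over rectangles are available [11], including sharp worst-case bounds for self-normalised sums of iid vectors [12]. They concern classes defined by moment bounds, and do not decide whether the approximation holds for a given $\{p_k\}$.

To identify the Gaussian vector, let $Y_k$ be independent Poisson variables with means $\lambda_k$, and set

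$$u_r=\frac{r+1}{\sigma_r},\qquad y_{kr}=\frac{\lambda_k}{\sigma_r},\qquad \xi_{kr}=u_r1[Y_k=r+1]-y_{kr}1[Y_k=r].$$

The definitions give

$$u_rq_{k,r+1}=y_{kr}q_{kr},\qquad m_r\le u_r^{-2}\le2m_r,\qquad u_r^2\ge (r+1)/n. \tag{2.2}$$

Each $\xi_{kr}$ has mean zero. The sum $\sum\xi_{kr}$ has variance one, and it equals $n(T_r-\pi_r)/\sigma_r$ computed from the $Y_k$. Let $(G_r)$ be centred Gaussian with the covariances of these sums.

**LEMMA 2.1** *$G_r$ and $G_{r'}$ are uncorrelated when $|r-r'|\ge2$, and*

$$\operatorname{Cov}(G_r,G_{r+1})=-\frac{(r+1)(r+2)\nu_{r+2}}{\sigma_r\sigma_{r+1}}\in[-1/2,0].$$

*Proof.* We have $\xi_{kr}\xi_{kr'}=0$ for $|r-r'|\ge2$, and $E\xi_{kr}\xi_{k,r+1}=-u_ry_{k,r+1}q_{k,r+1}$. This gives the covariances. Put $A=(r+1)^2\nu_{r+1}$, $b=(r+1)(r+2)\nu_{r+2}$ and $B=(r+2)(r+3)\nu_{r+3}$. The Cauchy–Schwarz inequality gives $b^2\le AB$. Hence

$$\sigma_r^2\sigma_{r+1}^2\ge(A+b)(B+b)\ge(\sqrt{AB}+b)^2\ge4b^2.\qquad\blacksquare$$

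The distance to be studied is

$$\Delta_n=\sup\big|P(a_r<S_r\le b_r,\ r\in R_n)-P(a_r<G_r\le b_r,\ r\in R_n)\big|,$$

where the supremum is over all $-\infty\le a_r<b_r\le\infty$.

## 3. Preliminary results

The first lemma follows Barbour and Gnedin [13, Lemma 2.1].

**LEMMA 3.1** *If $\max R_n=o(n)$, then replacing $(X_k)$ by $(Y_k)$ changes the law of $(S_r,V_r)_{r\in R_n}$ by $o(1)$ in total variation.*

*Proof.* Fix $j$. In both models, with probability tending to one, the first $j$ counts exceed $\max R_n+2$ and contribute nothing. The laws of $(X_k)_{k>j}$ and $(Y_k)_{k>j}$ are within total variation distance $\sum_{k>j}p_k$ [13, (2.6)]. Let $j\to\infty$. ■

In the rest of this section, all statistics are computed from the $Y_k$.

Let $\bar\Phi$ be the standard normal upper tail. We use the familiar estimates

$$\bar\Phi(t)\asymp\frac{e^{-t^2/2}}{1+t}\quad(t\ge0),\qquad \frac{\bar\Phi(t+a)}{\bar\Phi(t)}=1+O(x|a|)\quad(x\ge1,\ t\le2x,\ |a|\le1/x). \tag{3.1}$$

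By log-concavity, for $y\ge0$ the ratio $\bar\Phi(x-y)/\bar\Phi(x)$ is non-decreasing in $x$ and submultiplicative in $y$.

We also use Bernstein's inequality [14]. If $\zeta_k\in[0,b]$ are independent, $\mu=\sum E\zeta_k<\infty$ and $\sum E\zeta_k^2\le w^2$, then each of

$$\Big|\sum\zeta_k-\mu\Big|\le2xw+x^2b,\qquad \sum\zeta_k\le2\mu+2x^2b \tag{3.2}$$

fails with probability at most $2e^{-x^2}$. The Berry–Esseen and Lindeberg–Feller theorems [15] will be applied to series, to which they extend by truncation. The next lemma is Cramér's tilting argument in the form needed here.

**LEMMA 3.2** *Let $H=\sum\eta_k$ have finite variance $v$, where the $\eta_k$ are independent and centred. Suppose $x\ge1$, $|\eta_k|\le4/x$ and $\sum E|\eta_k|^3\le\gamma/x^3$. For $0\le\theta\le2x$, let $P_\theta$ have density $e^{\theta H}/Ee^{\theta H}$. There is an absolute $c_0>0$ such that the following hold.*

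(a) $\ln Ee^{\theta H}=\theta^2v/2+O(\gamma)$.

(b) *If $|v-1|\le\gamma/x^2\le c_0$, then under $P_\theta$ the law of $H$ is within Kolmogorov distance $O(\gamma/x^2)$ of a normal law with variance one and mean $\theta+O(\gamma/x)$.*

(c) *If $|v-1|\le\gamma/x^2$ and $\gamma\le c_0$, then $P(H>t)=(1+O(\gamma))\bar\Phi(t)$ for all $t\le2x$.*

*Proof.* Under $P_\theta$ the $\eta_k$ are independent, and each has density at most $e^8$ with respect to its original law. Their third absolute central moments therefore sum to $O(\gamma/x^3)$. So $\kappa(\theta)=\ln Ee^{\theta H}$ satisfies $\kappa'''=O(\gamma/x^3)$. Integration gives $\kappa''=v+O(\gamma/x^2)$, $\kappa'=\theta v+O(\gamma/x)$, and (a). The Berry–Esseen theorem then gives (b).

For $0\le t\le2x$, write

$$P(H>t)=e^{\kappa(t)-t^2}E_tf(H-t),\qquad f(z)=e^{-tz}1[z>0].$$

Since $f$ has total variation at most 2, (b) gives $E_tf(H-t)=e^{t^2/2}\bar\Phi(t)+O(\gamma/x)$. The leading term is at least $c/x$, so (c) follows from (a). For $t<0$, use (b) with $\theta=0$. ■

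Let $\psi(t)=t^2\min(1,t)$. For $x>0$, define

$$\ell_r(x)=\sum\big\{q_{k,r+1}\psi(xu_r)+q_{kr}\psi(xy_{kr})\big\},$$

$$h_r(x)=\sum_{k:\,xy_{kr}>1}q_{kr}\Big\{\frac{\bar\Phi(x-y_{kr})}{\bar\Phi(x)}-1\Big\}.$$

Both functions are non-decreasing, and for $0<\varepsilon\le1$,

$$\varepsilon^3\ell_r(x)\le\ell_r(\varepsilon x)\le\varepsilon^2\ell_r(x),\qquad \frac{x^2}{2}\min(1,xu_r)\le\ell_r(x)\le x^2,\qquad h_r(x)\le\frac{\ell_r(x)}{\bar\Phi(x)}. \tag{3.3}$$

Only the middle lower bound needs comment. By (2.2), $\sum_{y_{kr}<u_r}y_{kr}^2q_{kr}\le u_r^2\nu_{r+1}$. Hence the values $|\xi_{kr}|\ge u_r$ carry at least half of the total variance.

**CONDITION 3.1** *There exist numbers $x_r=x_r(n)>0$, $r\in R_n$, such that*

1. $\sum_{r\in R_n}\bar\Phi(x_r)\to0$,
2. $\max_{r\in R_n}\ell_r(x_r)\to0$, *and*
3. $\max_{r\in R_n}h_r(x_r)\to0$.

Part (1) says that the Gaussian vector stays within the levels $\pm x_r$. Part (2) is a Lindeberg condition at those levels. Part (3) controls the effect of a single frequent category that happens to be seen only $r$ times.

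Now fix $r$ and drop it from the notation, writing $q_k=q_{kr}$. Given $x$, split the categories into $I=\{k:xy_k\le1\}$ and $II=\{k:xy_k>1\}$, and put

$$U=\sum_I\xi_k,\qquad J=\sum_{II}y_k1[Y_k=r].$$

If $x\ge2$ and $\ell(x)\le\delta\le1$, then (2.2), (3.3) and the definition of $\ell$ give

$$u\le\frac{2\delta}{x^3},\qquad \sum_IE|\xi_k|^3\le\frac{\delta}{x^3},\qquad \sum_{II}q_ky_k^j\le\frac{\delta}{x^j}\ \ (j=0,1,2),\qquad \sum_{II}E\xi_k^2\le\frac{2\delta}{x^2}. \tag{3.4}$$

Let $D=\{k:Y_k\in\{r,r+1\}\}$, and let $\mathcal F$ be generated by $D$ and the counts outside $D$. Given $\mathcal F$, the variables $\xi_k$, $k\in D$, are independent, with

$$P(\xi_k=u\mid\mathcal F)=\frac{y_k}{u+y_k},\qquad P(\xi_k=-y_k\mid\mathcal F)=\frac{u}{u+y_k}. \tag{3.5}$$

They remain centred, and have conditional variances $uy_k$. On the other hand, every $\xi_{kr'}$ with $|r'-r|\ge2$ is $\mathcal F$-measurable. These two facts reduce the joint law to estimates in one dimension.

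**LEMMA 3.3** *There is an absolute $\delta_0>0$ such that the following hold when $x\ge2$ and $\ell(x)\le\delta\le\delta_0$.*

(a) *On an event $\Omega$ determined by $D$, with $P(\Omega^c)\le6e^{-x^2}$, we have $u|D\cap II|\le8\delta/x$ and*

$$P(\pm U>t\mid\mathcal F)=(1+O(\delta))\bar\Phi(t)\qquad(t\le2x).$$

(b) *Put $\beta=18\delta/x$. Outside an event of probability at most $8e^{-x^2}$, we have $V>0$ and, for all $|t|\le x$,*

$$U-J\le t-\beta\ \Longrightarrow\ S\le t\ \Longrightarrow\ U-J\le t+\beta.$$

**LEMMA 3.4** *If also $h(x)\le\delta$, then for every real $t$,*

$$P\big(\{S\le t\}\,\triangle\,\{U\le t\}\big)\le C\delta\,\bar\Phi(|t|)+C\bar\Phi(x).$$

The last lemma drives the proof of necessity. By (3.3), there is a unique $\omega=\omega_r>0$ with $\ell(\omega)=1$.

**LEMMA 3.5** *Let $0<\varepsilon\le1$. If $\omega$ exceeds a constant depending only on $\varepsilon$, then*

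$$P(S>\varepsilon\omega)\le e^{-\varepsilon^3/20}\,\bar\Phi(\varepsilon\omega).$$

Appendix A contains the proofs of Lemmas 3.3–3.5.

## 4. Main results

**THEOREM 4.1** *For any fixed $\{p_k\}$ with all $p_k>0$ and any non-empty sets $R_n\subset\{0,\dots,n-1\}$, we have $\Delta_n\to0$ if and only if Condition 3.1 holds.*

*Proof of sufficiency.* Let $\delta=\delta_n\to0$ bound all $\ell_r(x_r)$ and $h_r(x_r)$. Part (1) gives $\min x_r\to\infty$. By (3.4) and (2.2), $\max R_n=o(n)$, so we may use the Poisson model. Define $U_r$ and $\mathcal F_r$ with $x=x_r$.

*Step 1: reduction.* For a rectangle, let $w_r=P(G_r\notin(a_r,b_r])$. It suffices to treat sequences of rectangles with $\sum_rw_r\le M$, for each fixed $M$.

Indeed, if the sum exceeds $M$, keep only a set of constraints of total weight in $(M,M+1]$. One parity class of these orders has weight at least $M/2$, and its $G_r$ are independent. The enlarged rectangle thus has Gaussian probability at most $e^{-M/2}$. The bounded case then shows that both original probabilities are at most $e^{-M/2}+o(1)$, and $M$ is arbitrary.

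Assume $\sum_rw_r\le M$. Since $\bar\Phi(|a_r|)+\bar\Phi(|b_r|)\le w_r$, Lemma 3.4 allows us to replace every $S_r$ by $U_r$ at a total cost $o(1)$. Put $A_r=\{U_r\notin(a_r,b_r]\}$. Lemma 3.3(a), with monotonicity for thresholds beyond $x_r$, gives

$$e_r:=E|P(A_r\mid\mathcal F_r)-w_r|\le C\delta w_r+C\bar\Phi(x_r),\qquad\text{so}\quad\sum_re_r\to0. \tag{4.1}$$

*Step 2: orders of large weight.* Fix $0<\eta<\bar\Phi(1)$. At most $M/\eta$ orders have $w_r>\eta$. For some $j\in\{1,\dots,\lceil1/\eta\rceil\}$, the orders at distance exactly $j$ from this set have total weight at most $M\eta$. Discarding their constraints changes each probability by at most $M\eta+o(1)$.

Let $R'$ and $R''$ consist of the orders at distance less than $j$ and greater than $j$, respectively. If no weight exceeds $\eta$, take $R''=R_n$. The two sets are at distance at least two from each other, and $|R'|$ is bounded.

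The vector $(U_r)_{r\in R'}$ is a sum of independent centred vectors whose entries tend uniformly to zero. By (3.4), its covariance matrix differs by $o(1)$ from that of $(G_r)_{r\in R'}$. Along any subsequence on which the dimension is constant and these matrices converge, both vectors have the same Gaussian limit. That limit has continuous marginals, so the distribution functions converge uniformly. With $E_*=\bigcap_{r\in R'}A_r^c$, it follows that

$$P(E_*)=P(a_r<G_r\le b_r,\ r\in R')+o(1). \tag{4.2}$$

*Step 3: neighbouring orders.* For $r,r+1\in R''$, let

$$t=\min(-a_r,\,b_r,\,-a_{r+1},\,b_{r+1},\,x_r,\,x_{r+1})\ge1.$$

On $A_r\cap A_{r+1}$, one of the four sums $H=\pm U_r\pm U_{r+1}$ is at least $2t$. By Lemma 2.1 and (3.4), $\operatorname{Var}H\le3.3$ for large $n$. Lemma 3.2(a), with $x=t$, $\gamma=8\delta$ and $\theta=2t/3$, and Markov's inequality give

$$P(A_r\cap A_{r+1})\le Ce^{-0.6t^2}\le C\bar\Phi(t)^{1.1}.$$

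Also $\bar\Phi(t)\le\max\{w_r,w_{r+1},\bar\Phi(x_r),\bar\Phi(x_{r+1})\}$. Therefore

$$\sum_{r:\ r,r+1\in R''}P(A_r\cap A_{r+1})\le CM\eta^{0.1}+o(1). \tag{4.3}$$

*Step 4: factorisation.* The three errors below are those familiar from the Chen–Stein method [16]. For $r\in R''$, let

$$E_r=E_*\cap\bigcap_{i\in R'',\,i<r}A_i^c,$$

and define $E_r'$ in the same way with $i<r-1$. Then $E_r'\in\mathcal F_r$, so $|P(E_r'\cap A_r)-w_rP(E_r')|\le e_r$. Consequently

$$|P(E_r\cap A_r^c)-(1-w_r)P(E_r)|\le e_r+P(A_{r-1}\cap A_r)+w_r(\eta+e_{r-1}),$$

where the last two terms are absent if $r-1\notin R''$. Iterating over $R''$, and using (4.1) and (4.3), we obtain

$$P\Big(E_*\cap\bigcap_{r\in R''}A_r^c\Big)=P(E_*)\prod_{r\in R''}(1-w_r)+O(M\eta^{0.1})+o(1). \tag{4.4}$$

The same formula holds for $(G_r)$. There $e_r=0$ upon conditioning on $\{G_i:|i-r|\ge2\}$, and (4.3) follows from the Gaussian tail bound. Combining the two formulae with (4.2) and letting $\eta\to0$ proves sufficiency.

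*Proof of necessity.* Suppose $\Delta_n\to0$.

*Step 1: the marginal laws.* For $r\in R_n$ we have $P(V_r=0)\le P(S_r=0)\le\Delta_n$. If some $r\in R_n$ satisfied $r\ge\varepsilon n$ along a subsequence, then

$$P(V_r>0)\le\sum P(X_k\in\{r+1,r+2\})\to0,$$

because each term tends to zero and is at most $p_k/\varepsilon$. Hence $\max R_n=o(n)$, and we pass to the Poisson model.

Considering $\lambda_k\le r+2$ and $\lambda_k>r+2$ separately gives $\max(q_{kr},q_{k,r+3})\ge(q_{k,r+1}+q_{k,r+2})/4$. Thus $q_{k,r+1}+q_{k,r+2}\le4/5$, and

$$P(V_r=0)=\prod_k(1-q_{k,r+1}-q_{k,r+2})\ge e^{-5m_r}.$$

It follows that $\min m_r\to\infty$ and $\max u_r\to0$.

The ratio $V_r/\sigma_r^2$ has mean one and variance at most $2u_r^2$. So for any choice of $r=r_n\in R_n$, we have $\sum\xi_{kr}\xrightarrow{D}N(0,1)$. Since $E\xi_{kr}^2\le2u_r^2$, Feller's theorem gives the Lindeberg condition, and hence $\ell_r(1)\to0$. By (3.3), $\min_{r\in R_n}\omega_r\to\infty$.

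*Step 2: parts (1) and (2).* Suppose $\sum_r\bar\Phi(\varepsilon\omega_r)\not\to0$ for some $\varepsilon\in(0,1]$. The terms tend uniformly to zero. Along a subsequence, for every sufficiently small $\mu>0$, we can therefore choose $R'\subset R_n$ of one parity with $\sum_{R'}\bar\Phi(\varepsilon\omega_r)\to\mu$.

The probability that $G_r>\varepsilon\omega_r$ for some $r\in R'$ tends to $1-e^{-\mu}$. By Lemma 3.5, the corresponding probability for the $S_r$ is at most $e^{-\varepsilon^3/20}\mu+o(1)$. For small $\mu$, this contradicts $\Delta_n\to0$. Thus, if $\varepsilon_n\to0$ slowly enough, the levels $x_r=\varepsilon_n\omega_r$ satisfy part (1) and

$$\ell_r(x_r)\le\delta:=\varepsilon_n^2.$$

*Step 3: part (3).* For $\varepsilon>0$, let $z_r(\varepsilon)=\sup\{x\in(0,x_r]:h_r(x)\le\varepsilon\}$. By (3.3), $\min z_r(\varepsilon)\to\infty$. We claim that

$$\sum_{r\in R_n}\bar\Phi(z_r(\varepsilon))\to0\quad\text{for every }\varepsilon>0. \tag{4.5}$$

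Given (4.5), let $\varepsilon$ tend to zero slowly and take levels slightly below $z_r(\varepsilon)$. These levels satisfy all of Condition 3.1.

Suppose (4.5) fails. The orders with $z_r(\varepsilon)=x_r$ contribute $o(1)$. For the others, choose $t_r\le x_r$ slightly above $z_r(\varepsilon)$. Along a subsequence, we find sets $R'\subset R_n$ of one parity on which

$$\ell_r(t_r)\le\delta,\qquad h_r(t_r)>\varepsilon,\qquad \min t_r\to\infty,\qquad \sum_{R'}\bar\Phi(t_r)\to\mu\in(0,\infty).$$

Apply Lemma 3.3 with $x=t_r$ for each $r\in R'$. Its exceptional events have total probability $O(\sum_{R'}e^{-t_r^2})=o(1)$. Outside them, the event

$$B_r=\{-U_r+J_r>t_r+18\delta/t_r\}$$

implies $S_r\le-t_r$.

The sets $D_r$, $r\in R'$, are disjoint. Given $\mathcal G=\sigma(D_r:r\in R')$, all the variables $U_r$ and $J_r$ are therefore independent, with laws determined by (3.5). Put $f_{kr}=u_r/(u_r+y_{kr})$. For $k\in II_r$ we have $f_{kr}\le u_rt_r\le\delta$, and on $\Omega_r$ we have $\sum_{D_r\cap II_r}f_{kr}\le8\delta$. On $\Omega_r$, a given $k\in D_r\cap II_r$ is thus the only contributor to $J_r$ with conditional probability at least $f_{kr}/2$. By Lemma 3.3(a) and (3.1), on $\Omega_r$,

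$$P(B_r\mid\mathcal G)\ge(1-C\delta)E\{\bar\Phi(t_r-J_r)\mid\mathcal G\}\ge(1-C\delta)\{\bar\Phi(t_r)+\Gamma_r/2\},$$

where

$$\Gamma_r=\sum_{k\in D_r\cap II_r}f_{kr}\{\bar\Phi(t_r-y_{kr})-\bar\Phi(t_r)\}.$$

Let $\Gamma=\sum_{R'}\Gamma_r$. Since $f_{kr}P(k\in D_r)=q_{kr}$,

$$E\Gamma=\sum_{R'}\bar\Phi(t_r)h_r(t_r)\ge\varepsilon\mu+o(1).$$

Each $k$ lies in at most one $D_r$, so $\Gamma$ is a sum over $k$ of independent variables in $[0,\delta]$. Hence $\operatorname{Var}\Gamma\le\delta E\Gamma$ and $P(\Gamma\ge E\Gamma/2)\to1$. Conditional independence now gives

$$P(S_r>-t_r,\ r\in R')\le E\exp\Big\{-\sum_{R'}P(B_r\mid\mathcal G)\Big\}+o(1)\le e^{-\mu-\varepsilon\mu/4}+o(1).$$

The Gaussian probability tends to $e^{-\mu}$, which is a contradiction. This proves (4.5). ■

**COROLLARY 4.1** *For any sequence $r=r_n<n$, we have $S_r\xrightarrow{D}N(0,1)$ if and only if (2.1) holds.*

*Proof.* For one order, Condition 3.1 implies $\ell_r(1)\to0$. The converse follows from (3.3) on letting $x_r\to\infty$ slowly. Finally, since $\ell_r(1)\ge\min(1,u_r)/2$, the convergence $\ell_r(1)\to0$ is equivalent to (2.1). ■

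In many cases Condition 3.1 can be replaced by a simpler one.

**CONDITION 4.1** *For every $\varepsilon>0$, $\ \sum_{r\in R_n}\exp(-\varepsilon m_r^{1/3})\to0$.*

**THEOREM 4.2** *Condition 4.1 is necessary for $\Delta_n\to0$. It is also sufficient if, for large $n$, every $r\in R_n$ with $r<\ln n$ has $\sigma_r\ge(\ln n)^{3/2}$.*

The proof is in Appendix A. With $R_n=\{0\}$, Theorem 4.2 contains Theorem 4.3 of [3].

*Example 4.1* Let $p_k=p_1k^{-s}$ with $s>1$. As a function of real $k>0$, $q_{kr}$ is unimodal and bounded by one. Comparison with an integral gives, uniformly in $r\ge1$,

$$\nu_r=\frac{(np_1)^{1/s}\,\Gamma(r-1/s)}{s\,r!}+O(1).$$

Up to an additive $O(1)$, $m_r$ is therefore of order $n^{1/s}(r+1)^{-1-1/s}$, with constants depending on $s$. The variance bound in Theorem 4.2 holds, and we obtain two exact ranges.

* A single $S_{r_n}$ is asymptotically standard normal if and only if $r_n=o(n^{1/(s+1)})$.
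* For $R_n=\{0,\dots,d_n\}$, we have $\Delta_n\to0$ if and only if $d_n=o(d_n^*)$, where
$$d_n^*=n^{1/(s+1)}(\ln n)^{-3s/(s+1)}.$$

For the second statement, $d_n=o(d_n^*)$ gives $\min m_r/(\ln n)^3\to\infty$, which implies Condition 4.1. If instead $d_n\ge ad_n^*$ along a subsequence, with $a>0$, then the orders in $[ad_n^*/2,ad_n^*]$ have $m_r=O((\ln n)^3)$. Their number exceeds a positive power of $n$, so Condition 4.1 fails for small $\varepsilon$.

For $s=2$, the exponent in the example of [3], the two ranges are $o(n^{1/3})$ and $o(n^{1/3}/(\ln n)^2)$.

*Example 4.2* Part (3) of Condition 3.1 cannot be omitted, and Condition 4.1 alone is not sufficient.

Fix $d\ge2$. For each $r$, form a finite block of categories in two groups. The first has $\lambda_k=r+1$ and is the smallest such group with $\sum q_{kr}\ge d$. The second has $\lambda_k=d^{3/4}(r+1)$ and is the smallest with $\sum q_{kr}\ge1/d$. As $r\to\infty$, these sums tend to $d$ and $1/d$. The block's contribution to any fixed $\nu_j$ tends to zero, since $q_{kj}/q_{kr}\le r!/(r+1)^{r-j}$. The contribution of a fixed block to $\nu_j$ also tends to zero as $j\to\infty$. We may thus choose $r_1<\dots<r_d$ so that each group sum is at most twice its limit, and the other blocks contribute at most one to each $m_{r_i}$.

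Divide these $\lambda_k$ by an integer $n_d$ to obtain probabilities. Do this for every $d$, and give the remaining mass to one category. If $n_d$ increases fast enough, this defines a fixed distribution in which, at $n=n_d$, all further categories contribute at most one to each $m_{r_i}$.

For $r\in R_{n_d}=\{r_1,\dots,r_d\}$, we then have $m_r\asymp d$ and $\ell_r(x)\le Cx^3d^{-1/2}$ for $x\ge1$. In the second group, $y_{kr}\asymp d^{1/4}$. So Condition 4.1 holds, and parts (1) and (2) hold with $x_r=2\sqrt{\ln d}$. But if $\bar\Phi(z)=1/d$, then

$$h_r(z)\ge\bar\Phi(z-cd^{1/4})-1/d\to1.$$

Part (1) forces some $x_r>z$, so Condition 3.1 fails, and with it the joint law.

We turn to confidence intervals. For $0<\alpha<1$, define $z(d)$ by $\{1-2\bar\Phi(z(d))\}^d=1-\alpha$, and consider

$$T_r\pm z(d)\sqrt{V_r}/n. \tag{4.6}$$

**THEOREM 4.3** (a) *Under Condition 3.1, the intervals (4.6) with $d=|R_n|$ cover all $\pi_r$, $r\in R_n$, with probability at least $1-\alpha-o(1)$. If $|R_n|\to\infty$, this probability tends to $1-\alpha$.*

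(b) *Let $B_n/(\ln n)^3\to\infty$ and $g_n=\sqrt{B_n}\ln n$. Put*

$$\hat R=\{r:N_{r+1}+N_{r+2}\ge B_n\},\qquad \hat d=\#\{r:N_{r+1}+N_{r+2}\ge B_n-2g_n\}.$$

*For every fixed $\{p_k\}$ with all $p_k>0$, the intervals (4.6) with $d=\hat d$ cover all $\pi_r$, $r\in\hat R$, with probability at least $1-\alpha-o(1)$. An empty $\hat R$ counts as covered.*

*Proof.* (a) By Lemmas 3.1 and 3.3(b), all $V_r$, $r\in R_n$, are positive with probability tending to one. By Theorem 4.1, the coverage probability is therefore $P(\max_{R_n}|G_r|\le z(d))+o(1)$. Šidák's inequality [17] bounds this Gaussian probability below by the product of its marginals, which is $1-\alpha$. If $d\to\infty$, the weights $w_r=2\bar\Phi(z(d))$ tend to zero and have bounded sum. The Gaussian version of (4.4) then gives the limit $1-\alpha$.

(b) Take $x^2=2\ln n$ in (3.2). In the Poisson model,

$$|N_{r+1}+N_{r+2}-m_r|\le2x\sqrt{m_r}+x^2\quad\text{for all }r<n,$$

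except with probability at most $2/n$. The multinomial model is obtained by conditioning on $\sum Y_k=n$, an event of probability at least $c/\sqrt n$. So the same inequalities hold there with probability tending to one.

Let $R_n=\{r<n:m_r\ge B_n-g_n\}$. For large $n$, these inequalities imply $\hat R\subset R_n$ and $|R_n|\le\hat d$. Along the $n$ for which $R_n$ is non-empty, Theorem 4.2 gives $\Delta_n\to0$, since $\min m_r/(\ln n)^3\to\infty$. The claim follows from (a), because $z(d)$ increases with $d$. ■

## 5. Concluding remarks

The two tails of $S_r$ account for different parts of Condition 3.1. In the upper tail, the randomness of $\pi_r$ and the studentisation both reduce the probability below its normal value. They cannot cancel, and this makes part (2) necessary. In the lower tail, one frequent category with an unusually small count can increase the probability, and this makes part (3) necessary.

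The proof of sufficiency also applies when $V_r$ is replaced by $\sigma_r^2$, since Lemma 3.3(b) remains true. Necessity is claimed only for the studentised statistics. All limits are for one fixed distribution, whereas the fixed-order laws of [4,7] also allow it to change with $n$.

Two questions are left open.

1. What is the exact condition when $\{p_k\}$ changes with $n$ and the orders in $R_n$ carry a non-vanishing probability, as in the setting of [2]?
2. For which sets of orders does the joint law hold uniformly over all convex sets?

## Appendix A

In the Poisson model, $V/\sigma^2=\sum v_k$, where

$$v_k=u^2\,1[Y_k=r+1]+u^2\frac{r+2}{r+1}\,1[Y_k=r+2].$$

We have $0\le v_k\le2u^2$, $Ev_k=E\xi_k^2$ and $\sum Ev_k^2\le2u^2$. When $xu\le1$, (3.2) therefore gives

$$P(|V/\sigma^2-1|>5xu)\le2e^{-x^2}. \tag{A1}$$

*Proof of Lemma 3.3.* (a) We apply (3.2) three times, using (2.2) and (3.4). Each conclusion fails with probability at most $2e^{-x^2}$.

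First, $u|D\cap II|$ has mean $\sum_{II}(u+y_k)q_k\le2\delta/x$, and its summands are at most $u$. Hence $u|D\cap II|\le8\delta/x$.

Second, $\operatorname{Var}(U\mid\mathcal F)=\sum_Iuy_k1[k\in D]$ has mean in $[1-2\delta/x^2,1]$. Its summands are at most $u/x$, and their second moments sum to

$$\sum_I(u^2y_k^2+uy_k^3)q_k\le u^2+u\delta/x^3\le6\delta^2/x^6.$$

Hence $|\operatorname{Var}(U\mid\mathcal F)-1|\le9\delta/x^2$.

Third, $\sum_IE(|\xi_k|^3\mid\mathcal F)$ has mean at most $\delta/x^3$. Its $k$th summand is a multiple of $1[k\in D]$ and is at most $u/x^2$. Hence the sum is at most $6\delta/x^3$.

Let $\Omega$ be the event that all three conclusions hold. On $\Omega$, apply Lemma 3.2(c) conditionally to $\pm U$, with $\gamma=9\delta$.

(b) On $\Omega$, we have $0\le\sum\xi_k-(U-J)\le8\delta/x$. Outside the event in (A1), we have $V>0$ and $|\sqrt V/\sigma-1|\le10\delta/x^2$. Then $S\le t$ is equivalent to $\sum\xi_k\le t\sqrt V/\sigma$, and the two implications follow. ■

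*Proof of Lemma 3.4.* By (3.4) and Lemma 3.2(c),

$$P(\pm U>t)=(1+O(\delta))\bar\Phi(t)\qquad(t\le2x). \tag{A2}$$

By continuity of $\bar\Phi$, the same holds for $P(\pm U\ge t)$. The variables $U$ and $J$ are independent, and $P(J>0)\le\delta$. For $|t|\le x$, Lemma 3.3(b) bounds the required probability by

$$8e^{-x^2}+P(t-\beta<U\le t+\beta+J).$$

The first term is at most $C\bar\Phi(x)$. If $t\ge0$, then by (A2) and (3.1) the second is at most

$$P(t-\beta<U\le t+\beta)+\delta P(U>t)\le C\delta\bar\Phi(t).$$

If $t=-a<0$, the second term is at most

$$(1+C\delta)E\bar\Phi(a-\beta-J)-(1-C\delta)\bar\Phi(a+\beta).$$

Monotonicity and submultiplicativity of the normal tail ratio give

$$\frac{E\bar\Phi(a-\beta-J)}{\bar\Phi(a-\beta)}\le\frac{E\bar\Phi(x-J)}{\bar\Phi(x)}\le\prod_{II}\Big[1+q_k\Big\{\frac{\bar\Phi(x-y_k)}{\bar\Phi(x)}-1\Big\}\Big]\le e^{h(x)}\le e^\delta.$$

By (3.1), the second term is thus at most $C\delta\bar\Phi(a)$.

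For $t>x$, the symmetric difference lies in $\{S>x\}\cup\{U>x\}$. By (A2) and the case $t=x$, this event has probability at most $C\bar\Phi(x)$. The case $t<-x$ follows in the same way from $t=-x$. ■

*Proof of Lemma 3.5.* We linearise the denominator and then tilt, as is done for self-normalised sums in [18]. Put $x=\varepsilon\omega$, which may be assumed large. By (3.3), $\varepsilon^3\le\ell(x)\le1$, so (3.4) holds with $\delta=1$.

Let $\tau=V/\sigma^2-1$ and

$$H=\sum\xi_k-x\tau/2=\sum\eta_k,\qquad \eta_k=\xi_k-x(v_k-Ev_k)/2.$$

Since $\sqrt{1+\tau}\ge1+\tau/2-\tau^2/2$, (A1) gives

$$P(S>x)\le P(H>x')+2e^{-x^2},\qquad x'=x-50/x^3. \tag{A3}$$

Using $\ln a\le a-1$, $E\xi_k=0$ and $E\xi_k^2=Ev_k$, we have $\ln Ee^{xH}\le x^2/2+\sum Eg_k$, where

$$g_k=e^{x\xi_k-x^2v_k/2}-1-x\xi_k-x^2\xi_k^2/2+x^2v_k/2.$$

There are three cases in which $g_k$ can be non-zero.

* If $Y_k=r+1$, put $a=xu\le2/x^2$. Then $g_k=e^{a-a^2/2}-1-a=-a^3/3+O(a^4)\le-\psi(a)/10$.
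* If $Y_k=r$, put $a=xy_k$. By concavity of $1-e^{-t}$,
$$g_k=-\int_0^a(a-t)(1-e^{-t})\,dt\le-\frac{a^2}{6}(1-e^{-a})\le-\frac{\psi(a)}{10}.$$
* If $Y_k=r+2$, then $g_k\le x^4v_k^2/8$. These terms have total expectation at most $x^4u^2/4\le x^{-2}$.

Consequently

$$\ln Ee^{xH}\le x^2/2-\varepsilon^3/10+x^{-2}. \tag{A4}$$

Let $H_I=\sum_I\eta_k$. The difference $H_I-U$ has standard deviation at most $xu\le2/x^2$, and its summands are bounded by $xu^2$. Together with (3.4), this shows that $H_I$ satisfies the hypotheses of Lemma 3.2(b) with $\gamma=C$.

Tilt the probability by $e^{xH}$, and write $E_x$ for the tilted expectation. Then $H_I$ remains independent of $H-H_I$, and its law is within Kolmogorov distance $O(x^{-2})$ of a normal law of variance one. The function $f(z)=e^{-xz}1[z>0]$ has integral $1/x$ and total variation 2. Conditioning on $H-H_I$ therefore gives

$$E_xf(H-x')\le\frac1{x\sqrt{2\pi}}+O(x^{-2}).$$

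With (A4), this yields

$$P(H>x')=Ee^{xH}\,e^{-xx'}E_xf(H-x')\le(1+O(1/x))\,e^{-\varepsilon^3/10}\,\bar\Phi(x).$$

Substitution in (A3) proves the lemma. ■

*Proof of Theorem 4.2.* If $\Delta_n\to0$, then Condition 3.1 holds. With $\delta=\max\ell_r(x_r)\to0$, (2.2) and (3.4) give $x_r^2\le2\delta^{2/3}m_r^{1/3}$. Since $\bar\Phi(x)\ge ce^{-x^2}$ for $x\ge0$, part (1) implies Condition 4.1.

For the converse, put $L_r=10(r+1+\ln n)$ and $\tau_r=L_r/\sigma_r$. For $r\ge\ln n$ we have $\tau_r\le20m_r^{-1/2}$. The remaining orders in $R_n$ number at most $1+\ln n$, and they have $\tau_r\le30(\ln n)^{-1/2}$. Hence

$$\sum_{r\in R_n}\exp(-\varepsilon\tau_r^{-2/3})\to0\quad\text{for every }\varepsilon>0.$$

In particular, $\max\tau_r\to0$. Let $\varepsilon_n\to0$ slowly enough, and take

$$x_r=\min\big(\varepsilon_n\tau_r^{-1/3},\,2\sqrt{\ln n}\big).$$

Since $|R_n|\le n$ and $\bar\Phi(x)\le e^{-x^2/2}$, part (1) of Condition 3.1 holds.

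The inequality $q_{kj}\le2^je^{-\lambda_k/2}$ gives

$$\sum_{\lambda_k>L_r}\lambda_k^2q_{kr}=(r+1)\sum_{\lambda_k>L_r}\lambda_kq_{k,r+1}\le n(r+1)2^{r+1}e^{-L_r/2}\le n^{-4}.$$

The other categories have $y_{kr}\le\tau_r$, and also $u_r\le\tau_r$. For large $n$, we have $x_r\tau_r\le1$ and $\sigma_r\ge1$. Therefore

$$\ell_r(x_r)\le\varepsilon_n^3+4n^{-4}\ln n,\qquad h_r(x_r)\le\frac{n^{-4}}{\bar\Phi(2\sqrt{\ln n})}.$$

Both bounds tend to zero, so Condition 3.1 holds and Theorem 4.1 applies. ■
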